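\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\bar p}
\newcommand{\bg}{\bar\gamma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Locking in Curve Tracking]{Sharp Error Bounds and Locking for a Discontinuous Galerkin Method for Darcy Optimal Control with Curve Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the error of the discontinuous Galerkin method of Jeong and Lee depends on the regularization parameter $\beta$ when the pressure is tracked on a curve. We consider unit permeability, a smooth closed curve of nonvanishing curvature, a constant target, a bounded source that is constant near the curve, and sufficiently wide control bounds. Suppose that the mesh is Cartesian near the curve and that a nondegeneracy condition holds at one point. Then the $L^2$ state error has exact order $\min\{1,h^2+h^4/\beta\}$ for $0<\beta\le1$, and the $L^2$ control error has exact order $h+h^{5/2}\beta^{-2/3}$ for $h^3\le\beta\le1$. The method converges if and only if $h^4/\beta\to0$, although the best approximation errors are $O(h^2)$ and $O(h)$ uniformly in $\beta$. If the curve is an ellipse and $\beta=h^n$ with $n>8$, then on every quasi-uniform family of quadrilateral meshes the discrete solutions converge to the solution of a different problem, in which no fluid may cross the observation curve.
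\end{abstract}

\maketitle

\section{Introduction}

Pressure targets in a porous medium are often prescribed along a line, such as a fracture or the perimeter of a protected zone. To meet such a target accurately, one gives the tracking term a large weight or, equivalently, makes the control cheap. It is then important to know which weights a given mesh can support.

Jeong and Lee \cite{JL} discretize Darcy control problems with point, curve, and subdomain tracking by the symmetric interior penalty (SIPG) method, with bilinear states and piecewise constant controls. Under full elliptic regularity, their Theorem~3.1 bounds the $L^2$ errors of control and state by $C_\beta h^{1-\epsilon}$, and they suggest that the state in fact converges with second order. The dependence of $C_\beta$ on the regularization parameter and the weights is not specified; the curve weights in their experiments reach $10^3$. In this paper we find out how far these estimates can be improved, jointly in $h$ and $\beta$, for a class of curve tracking problems.

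Let $\Omega\subset\R^2$ be a bounded convex polygon and let $\sC\subset\Omega$ be a $C^\infty$ Jordan curve whose curvature vanishes nowhere. Let $(\bp,\bg)$ minimize
\begin{equation}\label{ocp}
\frac12\int_\sC|p-p_d|^2\,ds+\frac\beta2\int_\Omega|\gamma|^2\,dx
\end{equation}
subject to
\begin{equation}\label{pde}
-\Delta p=f+\gamma\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,\qquad |\gamma|\le M\ \text{ a.e. in }\Omega .
\end{equation}
Throughout, $0<\beta\le1$, the target $p_d$ is a constant, and $f\in L^\infty(\Omega)$ is constant in a neighborhood of $\sC$. The bound $M$ is any fixed finite number with $M\ge M_0$, where $M_0$ is defined in \eqref{M0} and depends only on $\Omega,\sC,f,p_d$. The constraint is then inactive for $\bg$, but it may be active for the discrete control. A tracking weight $w$ is included by replacing $\beta$ with $\beta/w$.

We make three contributions. First, on meshes that are Cartesian near $\sC$, and under a nondegeneracy condition at one point of $\sC$, we prove that the discrete solution $(\bp_h,\bg_h)$ satisfies
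\begin{equation}\label{intro1}
\|\bp-\bp_h\|_{L^2(\Omega)}\asymp\min\{1,\;h^2+h^4/\beta\},\qquad 0<\beta\le1
\end{equation}
(Theorem~\ref{thm:state}). Here $\asymp$ denotes upper and lower bounds with constants independent of $h$ and $\beta$. Second, under the same assumptions,
\begin{equation}\label{intro2}
\|\bg-\bg_h\|_{L^2(\Omega)}\asymp h+h^{5/2}\beta^{-2/3},\qquad h^3\le\beta\le1,
\end{equation}
and the control error is at least $ch^{1/2}$ for smaller $\beta$ (Theorem~\ref{thm:control}). Thus the state is second-order accurate exactly when $\beta\gtrsim h^2$, the control is first-order accurate exactly when $\beta\gtrsim h^{9/4}$, and the method converges exactly when $h^4/\beta\to0$. The lower bounds hold for fixed data and every sufficiently fine mesh. They describe locking, because the best approximation errors are $O(h^2)$ and $O(h)$ uniformly in $\beta$.

Third, we show that changing the mesh does not remove locking. If $\sC$ is an ellipse and $\beta=h^n$ with $n>8$, then on every quasi-uniform family of quadrilateral meshes the discrete solutions converge to the solution of a problem with the additional constraint $\partial_np=0$ on $\sC$ (Theorem~\ref{thm:limit}). For $f=0$ and $p_d\neq0$ this is always the wrong limit.

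Finite element error estimates for tracking on a hypersurface were derived by Brett, Dedner, and Elliott \cite{BDE}. Point tracking is analyzed in \cite{BMV,OQS}, and controls supported on curves in \cite{LV}. Second-order accuracy with piecewise constant controls, for fixed $\beta$ and distributed tracking, goes back to Meyer and R\"osch \cite{MR}. On the role of $\beta$, the closest work is that of Gaspoz, Kreuzer, Veeser, and Wollner \cite{GKVW}. In an abstract conforming setting they bound a quasi-best approximation constant by $C\beta^{-1/2}$ and give sufficient conditions on $h$ under which it is independent of $\beta$. Langer, L\"oscher, Steinbach, and Yang \cite{LLSY} couple the regularization parameter to $h$ for tracking on the boundary.

A second line of work concerns plates. Eliminating $\gamma$ turns \eqref{ocp} into a plate problem with a penalized simple support on $\sC$, and our wrong limit is the plate clamped on $\sC$. It is therefore a relative of Babu\v ska's paradox for polygonal approximations of curved supports \cite{BP,BT,TWZ}. Penalties that avoid that paradox are discussed by Utku and Carey \cite{UC} and by Bartels and Tscherner \cite{BT}, whose sufficient condition also involves the scale $h^4$.

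In the present problem the curve is represented exactly and cuts through the elements. The classical argument, that a linear function cannot vanish on a curved arc, is not available: level sets of bilinear functions are hyperbolas and can osculate $\sC$. Moreover, only states generated by piecewise constant controls can be used for comparison. Lemmas~\ref{lem:comp}--\ref{lem:res} and~\ref{lem:conic} deal with these two difficulties. The exponent $9/4$ comes from a resonance between $\sC$ and the grid lines nearly tangent to it. To our knowledge, neither the two-sided bounds \eqref{intro1}--\eqref{intro2} nor a wrong limit has been established before for curve tracking.

Section~\ref{sec:well} describes the continuous and discrete problems. Section~\ref{sec:conv} proves the three theorems. Section~\ref{sec:ex} verifies the assumptions in two examples, and Section~\ref{sec:concl} concludes.

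\section{Well-posedness and Regularity Results}\label{sec:well}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\la\cdot,\cdot\ra$ and $\|\cdot\|_\sC$ for those of $L^2(\sC)$. Let $N_R=\{x:\operatorname{dist}(x,\sC)<R\}$. Fix $R_0>0$ such that $\overline{N_{4R_0}}$ lies in a tubular neighborhood of $\sC$ in $\Omega$ on which $f$ is constant. For $0<R\le R_0$, choose $\chi_R\in C_c^\infty(N_{R/2})$ with $\chi_R=1$ on $N_{R/4}$ and $|D^j\chi_R|\le C_jR^{-j}$.

\subsection{The Observation Operator}

Let $G:L^2(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)$ be the inverse of $-\Delta$, and set
\[
S\gamma=G(f+\gamma),\qquad Bg=(Gg)|_\sC,\qquad \Lambda=BB^* .
\]
The function $B^*\lambda\in H^1_0(\Omega)$ solves $-\Delta B^*\lambda=\lambda\,ds$.

\begin{lem}\label{lem:pot}
\begin{enumerate}
\item[(a)] $B:L^2(\Omega)\to H^{3/2}(\sC)$ and $BG:L^2(\Omega)\to H^3(\sC)$ are bounded.
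\item[(b)] For $0<R\le R_0$,
\[
\|B^*\lambda\|_{H^1(\Omega)}+\|B^*\lambda\|_{L^\infty(\Omega)}+R^{-1/2}|B^*\lambda|_{H^1(N_R)}\le C\|\lambda\|_\sC .
\]
\item[(c)] $\Lambda:H^s(\sC)\to H^{s+3}(\sC)$ is an isomorphism for every $s\ge0$.
\item[(d)] If $\lambda\in C^\infty(\sC)$, then $GB^*\lambda\in W^{3,\infty}(N_{3R_0})$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from interior regularity and the trace theorem.

The $H^1(\Omega)$ bound in (b) is the trace theorem again. The kernel of $G$ is bounded by $C(1+|\log|x-y||)$, which gives the $L^\infty$ bound. In $\Omega\times\Omega$ this kernel differs from $-\frac1{2\pi}\log|x-y|$ by a smooth function. The nontangential maximal function of the gradient of the logarithmic single layer potential has $L^2(\sC)$ norm at most $C\|\lambda\|_\sC$ \cite{V}. Integration along normals completes (b).

The kernel of $G^2$ is
\begin{equation}\label{kernel}
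\Gamma(x-y)+H(x,y),\qquad \Gamma(x)=\tfrac1{8\pi}|x|^2\log|x|,\qquad H\in C^\infty(\Omega\times\Omega).
\end{equation}
On a smooth curve, the single layer operator with kernel $\Gamma$ is an elliptic pseudodifferential operator of order $-3$, and its potentials with smooth density are smooth up to the curve from each side \cite{CD,HW}. Hence the self-adjoint operator $\Lambda$ is Fredholm of index zero between the spaces in (c). It is injective because $\la\Lambda\lambda,\lambda\ra=\|B^*\lambda\|^2$. This proves (c). Part (d) follows since $GB^*\lambda$ is piecewise smooth and belongs to $H^3_{\rm loc}(\Omega)$.
\end{proof}

\subsection{First-Order Optimality Conditions}

Let $q_d=p_d-Bf\in C^\infty(\sC)$. For $0\le\beta\le1$, define
\[
\lambda_\beta=(\beta+\Lambda)^{-1}q_d,\qquad \gamma_\beta=B^*\lambda_\beta,\qquad p_\beta=S\gamma_\beta .
\]
Then $p_\beta-p_d=-\beta\lambda_\beta$ on $\sC$, so $\beta\gamma_\beta+B^*(p_\beta-p_d)=0$. For $\beta>0$ this is the optimality condition without control bounds. The limit $\gamma_0$ is the control of least norm that attains the target on $\sC$. Since $\Lambda\ge0$,
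\begin{equation}\label{resolvent}
\|(\beta+\Lambda)^{-1}\psi\|_\sC\le\|\Lambda^{-1}\psi\|_\sC\le C\|\psi\|_{H^3(\sC)},
\end{equation}
and the resolvent identity gives $\|\lambda_\beta-\lambda_{\beta'}\|_\sC\le|\beta-\beta'|\,\|\Lambda^{-2}q_d\|_\sC$. Therefore
\begin{equation}\label{uniform}
\|\lambda_\beta\|_\sC+\|\gamma_\beta\|_{H^1(\Omega)}+\|\gamma_\beta\|_{L^\infty(\Omega)}\le C,\qquad
\|\gamma_\beta-\gamma_{\beta'}\|_{H^1(\Omega)}\le C|\beta-\beta'| .
\end{equation}

Fix a point $x^0\in\sC$ at which the tangent is horizontal. Near $x^0$, parametrize $\sC$ by $X(t)=(x^0_1+t,\phi(t))$. Choose $t_0>0$ such that $\phi''\ne0$ and $|\phi'|\le1/2$ on $[0,t_0]$. Then $|\phi'(t)|\asymp t$ and $\phi''/\phi'>0$ on $(0,t_0]$. The lower bounds on Cartesian meshes use the following condition.

\begin{assumption}\label{ass:nd}
$q_d\not\equiv0$, $\partial_{11}p_0(x^0)\neq0$, and $\partial_{22}p_0(x^0)\ne0$.
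\end{assumption}

Differentiating $p_0(X(t))=p_d$ twice gives $\partial_{11}p_0(x^0)=-\phi''(0)\partial_2p_0(x^0)$. Thus Assumption~\ref{ass:nd} implies
\begin{equation}\label{flux}
\partial_2p_0(x^0)\neq0 .
\end{equation}

\subsection{The No-Flow Problem}

Consider the closed affine space
\[
\mathcal A=\{\gamma\in L^2(\Omega): S\gamma=p_d\text{ and }\partial_nS\gamma=0\text{ on }\sC\}.
\]
It contains
\begin{equation}\label{gstar}
\gamma^*=-\Delta\bigl(\chi_{R_0}(p_d-Gf)\bigr)\in C_c^\infty(\Omega),
\end{equation}
whose state equals $p_d$ near $\sC$. Let $\gamma^\flat$ be the element of least norm in $\mathcal A$, and let $p^\flat=S\gamma^\flat$.

\begin{lem}\label{lem:flat}
There are $\gamma^R\in H^1(\Omega)$, $0<R\le R_0$, uniformly bounded in $L^\infty(\Omega)$, such that $S\gamma^R=p_d$ near $\sC$ and $\|\gamma^R-\gamma^\flat\|\to0$ as $R\to0$.
\end{lem}

\begin{proof}
By minimality, $(\gamma^\flat,\Delta v)=0$ for all $v\in H^2(\Omega)\cap H^1_0(\Omega)$ that vanish near $\sC$. So $\gamma^\flat$ is harmonic off $\sC$. Test functions of the form $(1-\chi_{R_0})v$ show that $(1-\chi_{R_0})\gamma^\flat=Gg$ for some $g\in C_c^\infty(\Omega)$, so this function lies in $H^2(\Omega)$.

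On each side of $\sC$, the function $p^\flat-p_d$ is locally an $H^2$ solution of the biharmonic equation with zero Dirichlet data on $\sC$. By boundary regularity it is smooth up to $\sC$, where it vanishes to second order. Hence $\Delta(\chi_R(p^\flat-p_d))$ is bounded uniformly in $R$ and supported in $N_R$. Take $\gamma^R=\gamma^\flat+\Delta(\chi_R(p^\flat-p_d))$.
\end{proof}

We now set
\begin{equation}\label{M0}
M_0=1+\max\Bigl\{\sup_{0\le\beta\le1}\|\gamma_\beta\|_{L^\infty(\Omega)},\ \|\gamma^*\|_{L^\infty(\Omega)},\ \sup_R\|\gamma^R\|_{L^\infty(\Omega)}\Bigr\}.
\end{equation}
Since $M\ge M_0$, the unique solution of \eqref{ocp}--\eqref{pde} is $(\bp,\bg)=(p_\beta,\gamma_\beta)$.

\subsection{Discontinuous Galerkin Finite Element Methods}

Let $\{\cT_h\}$ be a quasi-uniform family of conforming quadrilateral meshes. By this we mean that each element is $T=F_T([0,1]^2)$ for a bilinear bijection with $|DF_T|\le Ch$ and $|(DF_T)^{-1}|\le Ch^{-1}$. Let $V_h$ consist of the functions $v$ for which every $v\circ F_T$ is bilinear; it contains all piecewise affine functions. Let $W_h$ be the piecewise constants, $Q_h$ the $L^2$ projection onto $W_h$, and $\Pi_h$ the elementwise nodal interpolation into $V_h$. The curve meets each edge in at most two points, so the mesh compatibility assumption of \cite{JL} holds. The next condition is imposed only where stated.

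\begin{assumption}\label{ass:mesh}
Every element that meets $N_{3R_0}$ is a square of the lattice $h\mathbb Z^2$.
\end{assumption}

With the usual jumps and averages, and sums over all edges including those on $\partial\Omega$, let
\begin{align*}
a_h(v,w)&=\sum_T\int_T\nabla v\cdot\nabla w\,dx-\sum_e\int_e\Bigl(\{\partial_nv\}[w]+\{\partial_nw\}[v]-\frac{\sigma}{h_e}[v][w]\Bigr)ds,\\
\|v\|_h^2&=\sum_T|v|^2_{H^1(T)}+\sum_eh_e^{-1}\|[v]\|^2_{L^2(e)} .
\end{align*}
The penalty $\sigma$ is fixed and large enough for coercivity. Define $G_hg\in V_h$ by $a_h(G_hg,w)=(g,w)$ for all $w\in V_h$, and put $S_h\gamma=G_h(f+\gamma)$ and $B_hg=(G_hg)|_\sC$. From now on $h\le h_0$. The positive constants $c$, $C$, $h_0$ may depend on the data, $M$, $\sigma$, and the mesh constants, but not on $h$ or $\beta$.

We use the standard estimates \cite{R}
\begin{gather}
\|Gg-v\|+h\|Gg-v\|_h\le Ch^2\|g\|\qquad\text{for }v=G_hg\text{ and }v=\Pi_hGg,\label{std}\\
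\|v\|^2_{L^2(\sC\cap T)}\le C\bigl(h^{-1}\|v\|^2_{L^2(T)}+h|v|^2_{H^1(T)}\bigr)\qquad\forall v\in H^1(T).\label{trace}
\end{gather}
The second follows by extending $v$ from $T$ and using the multiplicative trace inequality on $\sC$. These estimates and the identity $(g-Q_hg,w)=(g-Q_hg,w-Q_hw)$ give
\begin{gather}
\|(B-B_h)g\|_\sC\le Ch^{3/2}\|g\|,\label{BBh}\\
\|G(g-Q_hg)\|_{H^1(\Omega)}+\|G_h(g-Q_hg)\|_h\le Ch\|g-Q_hg\|.\label{proj}
\end{gather}
Nodal averaging $E_h:V_h\to V_h\cap H^1_0(\Omega)$ satisfies $h^{-1}\|v-E_hv\|+\|E_hv\|_{H^1(\Omega)}\le C\|v\|_h$; cf.\ \cite{KP}. Hence
\begin{equation}\label{avg}
\|v\|+\|v\|_\sC+h^{-1/2}\|v-E_hv\|_\sC\le C\|v\|_h\qquad\forall v\in V_h .
\end{equation}

\subsection{Discrete Problem}

As in \cite{JL}, $\bg_h$ minimizes $\frac12\|S_h\gamma_h-p_d\|_\sC^2+\frac\beta2\|\gamma_h\|^2$ over all $\gamma_h\in W_h$ with $|\gamma_h|\le M$, and $\bp_h=S_h\bg_h$. With $r_h=(\bp_h-p_d)|_\sC$, the optimality condition is
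\begin{equation}\label{vi}
\beta(\bg_h,\gamma_h-\bg_h)+\la r_h,B_h(\gamma_h-\bg_h)\ra\ge0\qquad\text{for all admissible }\gamma_h .
\end{equation}
Define the multiplier $\mu_h\in W_h$ by $(\mu_h,\eta)=-(\bg_h,\eta)-\beta^{-1}\la r_h,B_h\eta\ra$ for $\eta\in W_h$. Then \eqref{vi} says that $\mu_h\bg_h=M|\mu_h|$. Set
\[
e_h=\bg_h-Q_h\bg,\qquad \rho=(S_hQ_h\bg-\bp)|_\sC,\qquad d_h=(\bp_h-\bp)|_\sC=\rho+B_he_h .
\]
Since $r_h=d_h-\beta\lambda_\beta$ and $(Q_h\bg,\eta)=\la\lambda_\beta,B\eta\ra$, we obtain the error equation
\begin{equation}\label{erreq}
(e_h,\eta)+\beta^{-1}\la d_h,B_h\eta\ra+(\mu_h,\eta)=\la\lambda_\beta,(B_h-B)\eta\ra\qquad\forall\eta\in W_h .
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

The state analysis compares two kinds of discrete states. Those that are flat near $\sC$ can meet the target to any order in $h$. Those with a flux through $x^0$ miss it by at least $ch^2$. The discrete cost, divided by $\beta$, therefore contains a spurious charge of size $h^4/\beta$ on that flux.

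\subsection{Local Estimates}

Fix $C_*$ such that all elements have diameter at most $C_*h/32$. Let $V_h(R)$ consist of the functions in $V_h$ that vanish on all elements not contained in $N_R$. We call $v\in V_h$ \emph{discrete harmonic in $N_R$} if $a_h(v,w)=0$ for all $w\in V_h(R)$. If $C_*h\le R\le R_0$, then $\Pi_h(\chi_Rv)\in V_h(R)$, and this function equals $v$ on the elements contained in $N_{R/8}$ and on their neighbors.

The first lemma is an interior estimate in the spirit of \cite{NS}. We prove it with a matrix form of the IMS localization formula \cite{CFKS}.

\begin{lem}\label{lem:cut}
Let $C_*h\le R\le R_0$ and $v\in V_h$.
\begin{enumerate}
\item[(a)] If $|a_h(v,w)|\le F\|w\|_h$ for all $w\in V_h(R)$, then $\|\Pi_h(\chi_Rv)\|_h\le C(F+R^{-1}\|v\|)$, with $C$ independent of $R$.
\item[(b)] For all $w\in V_h$, $\;|a_h(\Pi_h(\chi_Rv),w)-a_h(v,\Pi_h(\chi_Rw))|\le C_R\|v\|_h\|w\|$.
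\end{enumerate}
\end{lem}

\begin{proof}
Let $(A_{ij})$ be the matrix of $a_h$ in the discontinuous nodal basis, and let $v_i$, $w_i$, $\chi_i$ be the nodal values of $v$, $w$, $\chi_R$. Write $i\sim j$ if the two nodes belong to the same element or to elements sharing an edge. Then $|A_{ij}|\le C$, and $A_{ij}=0$ unless $i\sim j$. By scaling, $\|v\|^2\asymp h^2\sum v_i^2$ and $\sum_{i\sim j}|v_i-v_j|^2\le C\|v\|_h^2$. The last inequality can be reversed for functions that vanish near $\partial\Omega$.

Let $\tilde v=\Pi_h(\chi_Rv)$. By symmetry of $(A_{ij})$,
\[
a_h(\tilde v,\tilde v)=a_h(v,\Pi_h(\chi_R\tilde v))-\frac12\sum_{i,j}A_{ij}(\chi_i-\chi_j)^2v_iv_j .
\]
Since $|\chi_i-\chi_j|\le Ch/R$ for $i\sim j$, the sum is bounded by $CR^{-2}\|v\|^2$, and $\|\Pi_h(\chi_R\tilde v)\|_h\le C(\|\tilde v\|_h+R^{-1}\|v\|)$. Coercivity gives (a).

The difference in (b) equals
\[
\sum_iw_i\Bigl(\sum_jA_{ij}(\chi_j-\chi_i)(v_j-v_i)+v_i\sum_jA_{ij}(\chi_j-\chi_i)\Bigr).
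\]
Only rows away from $\partial\Omega$ contribute, and by consistency these rows annihilate affine functions. Thus $|\sum_jA_{ij}(\chi_j-\chi_i)|\le C_Rh^2$. The Cauchy--Schwarz inequality and \eqref{avg} give (b).
\end{proof}

Next we localize the classical supercloseness of the interpolant on rectangular meshes \cite{Z} and adapt it to the SIPG form.

\begin{lem}\label{lem:super}
Let Assumption~\ref{ass:mesh} hold, let $C_*h\le R\le R_0$, and let $u=Gg\in H^3(N_{2R})$. Then
\begin{equation}\label{super}
\|\Pi_h(\chi_R(G_hg-\Pi_hu))\|_h\le Ch^2\bigl(|u|_{H^3(N_{2R})}+R^{-1}\|g\|\bigr).
\end{equation}
Moreover,
\begin{equation}\label{curveerr}
\|B_hQ_h\xi-B\xi\|_\sC\le Ch^2\|\xi\|_{H^1(\Omega)}\quad\forall\xi\in H^1(\Omega),\qquad \|\rho\|_\sC\le Ch^2 .
\end{equation}
\end{lem}

\begin{proof}
The function $z=u-\Pi_hu$ has no jumps. For $w\in V_h(R)$, consistency gives
\[
a_h(G_hg-\Pi_hu,w)=\sum_T\int_T\nabla z\cdot\nabla w\,dx-\sum_e\int_e\{\partial_nz\}[w]\,ds .
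\]
Each integral vanishes if $u$ is a quadratic polynomial. It suffices to check $u=x_1^2$. On a square with center $x^T$ we then have $\nabla z=(2(x_1-x_1^T),0)$, while $\partial_1w$ depends only on $x_2$. The two traces of $\partial_1z$ on a vertical edge are $h$ and $-h$. By the Bramble--Hilbert lemma on elements and on pairs of adjacent elements, the right-hand side is bounded by $Ch^2|u|_{H^3(N_{2R})}\|w\|_h$. Lemma~\ref{lem:cut}(a) and \eqref{std} give \eqref{super}.

By \eqref{trace} and the trace theorem on curves parallel to $\sC$,
\[
\|z\|_\sC\le Ch^{3/2}|u|_{H^2(N_{C_*h})}\le Ch^2\|u\|_{H^3(N_{2R_0})}.
\]
Combine this with \eqref{super} for $R=R_0$, with \eqref{avg}, and with interior regularity. We get $\|(B_h-B)\xi\|_\sC\le Ch^2\|\xi\|_{H^1(\Omega)}$ and $\|(B_h-B)f\|_\sC\le Ch^2$. Now \eqref{curveerr} follows from \eqref{proj}, \eqref{avg}, and \eqref{uniform}.
\end{proof}

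\subsection{The Tracking Residual}

The next lemma constructs comparison controls. It holds on every quasi-uniform family.

\begin{lem}\label{lem:comp}
Let $\gamma\in H^1(\Omega)$ satisfy $|\gamma|\le M-1$ and $S\gamma=p_d$ near $\sC$, and let $n\in\mathbb N$. For all sufficiently small $h$ there is an admissible $\gamma_h\in W_h$ with
\[
\|\gamma_h-Q_h\gamma\|\le Ch^2,\qquad \|S_h\gamma_h-p_d\|_\sC\le Ch^{n}.
\]
The constants depend on $\gamma$ and $n$.
\end{lem}

\begin{proof}
Choose $R\le R_0$ with $S\gamma=p_d$ on $N_{2R}$. There $\gamma=-f$ is constant, so $v=S_hQ_h\gamma-\Pi_hS\gamma$ is discrete harmonic in $N_R$. By \eqref{std} and \eqref{proj}, $\|v\|\le Ch^2$. Put $v_0=\Pi_h(\chi_Rv)$. Then $\|v_0\|_h\le Ch^2$ by Lemma~\ref{lem:cut}(a), $v_0$ is discrete harmonic in $N_{R/8}$, and $v_0=S_hQ_h\gamma-p_d$ on $\sC$.

Suppose that $v_j$ is discrete harmonic in $N_{R'}$, where $R'=8^{-j-1}R$, and that $\|v_j\|_h\le Ch^{2+j}$. Define $g_j\in V_h$ by $G_hg_j=\Pi_h(\chi_{R'}v_j)$. Since $a_h(v_j,\Pi_h(\chi_{R'}w))=0$ for all $w\in V_h$, Lemma~\ref{lem:cut}(b) gives $\|g_j\|\le Ch^{2+j}$. Also, $g_j$ vanishes on the elements contained in $N_{R'/8}$. Hence
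\[
v_{j+1}=G_h(g_j-Q_hg_j)
\]
is discrete harmonic in $N_{R'/8}$, and $\|v_{j+1}\|_h\le Ch^{3+j}$ by \eqref{proj}. On $\sC$ we have $v_{j+1}=v_j-B_hQ_hg_j$.

Let $\gamma_h=Q_h\gamma-\sum_{j<n}Q_hg_j$. Then $S_h\gamma_h-p_d=v_n$ on $\sC$, and both estimates follow. An inverse inequality gives $|\gamma_h-Q_h\gamma|\le Ch$, so $\gamma_h$ is admissible.
\end{proof}

A bilinear function can follow the curvature of $\sC$ only through its mixed derivative. Near $x^0$ this requires a mixed derivative of size $1/t$ at $X(t)$. A bounded source can produce large mixed derivatives, but we now show that their integral along $\sC$ stays bounded.

Let Assumption~\ref{ass:mesh} hold and let $0<t_1<t_2\le t_0$. Denote by $I_i$ the consecutive subintervals of $[t_1,t_2]$ over which $X$ crosses a full column of the grid. Over $I_i$ the curve crosses at most one horizontal grid line. So there are an open interval $J_i\subset I_i$ of length $h/2$ and a square $T_i$ with $X(J_i)\subset T_i$.

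\begin{lem}\label{lem:mixed}
With $C$ independent of $t_1$ and $t_2$,
\[
\Bigl|\sum_ih\,\partial_{12}(G_hg)|_{T_i}\Bigr|\le C\|g\|_{L^\infty(\Omega)}\qquad\forall g\in L^\infty(\Omega).
\]
\end{lem}

\begin{proof}
Let $|g|\le1$ and write $\Sigma(v)=\sum_ih\,\partial_{12}v|_{T_i}$. There are at most $C/h$ terms, so
\begin{equation}\label{Sigma}
|\Sigma(v)|\le Ch^{-3/2}\Bigl(\sum_i|v|^2_{H^1(T_i)}\Bigr)^{1/2}\quad\forall v\in V_h,\qquad
\Sigma(\Pi_hu)=\sum_ih^{-1}\int_{T_i}\partial_{12}u\,dx .
\end{equation}
Let $r_j=2^jC_*h$ for $0\le j\le J$, where $R_0/2<r_J\le R_0$. Split $g=\hat g+\sum_{j=0}^Jg_j$. Here $\hat g$ is the restriction of $g$ to $N_{3r_0}$, $g_j$ is its restriction to $N_{3r_{j+1}}\setminus N_{3r_j}$ for $j<J$, and $g_J$ is the rest. Then $\|\hat g\|\le Ch^{1/2}$ and $\|g_j\|\le Cr_j^{1/2}$.

By \eqref{Sigma} and \eqref{std},
\[
|\Sigma(G_h\hat g)|\le Ch^{-3/2}\|G_h\hat g-\Pi_hG\hat g\|_h+Ch^{-1/2}|G\hat g|_{H^2(\Omega)}\le C .
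\]
The function $u_j=Gg_j$ is harmonic in $N_{3r_j}$, so $|u_j|_{H^3(N_{2r_j})}\le Cr_j^{-1}\|g_j\|\le Cr_j^{-1/2}$. From \eqref{super} with $R=r_j$ and \eqref{Sigma},
\[
|\Sigma(G_hg_j-\Pi_hu_j)|\le C(h/r_j)^{1/2}.
\]
Let $\tilde T_i$ be the union of $T_i$ and its two vertical neighbors. These rectangles do not overlap, and $X(I_i)\subset\tilde T_i$. The trace and Poincar\'e inequalities give
\[
\Bigl|\Sigma(\Pi_hu_j)-\sum_i\int_{I_i}\partial_{12}u_j(X(t))\,dt\Bigr|\le Ch\sum_i|u_j|_{H^3(\tilde T_i)}\le C(h/r_j)^{1/2}.
\]
Since $\sum_j(h/r_j)^{1/2}\le C$, it remains to bound the integral of $\partial_{12}U(X(t))$ over the interval $\bigcup_iI_i$, where $U=G(g-\hat g)$. As $U$ is harmonic near $\sC$,
\[
(1+\phi'^2)\,\partial_{12}U(X)=\frac d{dt}\partial_2U(X)+\phi'\,\frac d{dt}\partial_1U(X).
\]
Moreover, $|\nabla U|\le C$ on $\sC$ because $|g-\hat g|\le1$. Divide by $1+\phi'^2$ and integrate by parts.
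\end{proof}

\begin{lem}\label{lem:res}
Let Assumption~\ref{ass:mesh} hold and let $\delta>0$. There are $c_\delta,h_\delta>0$ such that, for $h\le h_\delta$,
\[
|\gamma|\le M\ \text{ and }\ |\partial_2S\gamma(x^0)|\ge\delta\qquad\Longrightarrow\qquad\|S_h\gamma-p_d\|_\sC\ge c_\delta h^2 .
\]
\end{lem}

\begin{proof}
Let $u=S\gamma$, $u_h=S_h\gamma$, and $r(t)=u_h(X(t))-p_d$. By interior regularity, $u$ is bounded in $C^{1,1/2}(N_{R_0})$ uniformly in $\gamma$. Fix $t_2\le t_0$, independent of $\gamma$, such that $|\partial_2u|\ge\delta/2$ on $X([0,t_2])$. By \eqref{std}, \eqref{trace}, and an inverse inequality, $\|\partial_2(u-u_h)\|_\sC\le Ch^{1/2}$.

On $J_i$ we have $r''=2\phi'\,\partial_{12}u_h+\phi''\,\partial_2u_h$. Choose $0\le\theta_i\in C_c^\infty(J_i)$ with $\int\theta_i\,dt=h$ and $|\theta_i^{(j)}|\le Ch^{-j}$ for $j\le2$. Multiplication by $\theta_i/\phi'$ and integration by parts yield
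\[
\sum_i\int r\,\Bigl(\frac{\theta_i}{\phi'}\Bigr)''dt=2\sum_ih\,\partial_{12}u_h|_{T_i}+\sum_i\int\theta_i\frac{\phi''}{\phi'}\,\partial_2u_h\,dt .
\]
For fixed $t_1$, the sum $\sum_i\int\theta_i\phi''/\phi'\,dt$ equals $\int_{t_1}^{t_2}\phi''/\phi'\,dt+O(h)$. Since $\phi''/\phi'>0$ and $\partial_2u$ has one sign, Lemma~\ref{lem:mixed} gives
\[
C_{t_1}h^{-2}\|u_h-p_d\|_\sC\ge\frac\delta2\log\frac{\phi'(t_2)}{\phi'(t_1)}-C-C_{t_1}h^{1/2},
\]
with $C$ independent of $t_1$. Because $\phi'(0)=0$, we can fix $t_1$ so that the logarithmic term exceeds $C+2$. Then choose $h_\delta$ with $C_{t_1}h_\delta^{1/2}\le1$.
\end{proof}

\subsection{Error Estimates for the State}

\begin{lem}\label{lem:energy}
Under Assumption~\ref{ass:mesh},
\begin{equation}\label{energy}
\|e_h\|^2+\beta^{-1}\|d_h\|_\sC^2+\|\mu_h\|_{L^1(\Omega)}\le C(h^3+h^4/\beta).
\end{equation}
If in addition $q_d\not\equiv0$, then
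\begin{equation}\label{best}
\|\bg-Q_h\bg\|\asymp h,\qquad \inf_{v\in V_h}\|\bp-v\|\asymp h^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $|Q_h\bg|\le M-1$, we have $(\mu_h,e_h)\ge\|\mu_h\|_{L^1(\Omega)}$. Take $\eta=e_h$ in \eqref{erreq} and use $B_he_h=d_h-\rho$. The left-hand side of \eqref{energy} is then at most $\beta^{-1}\|d_h\|_\sC\|\rho\|_\sC+Ch^{3/2}\|e_h\|$. Young's inequality and \eqref{curveerr} give \eqref{energy}.

The upper bounds in \eqref{best} follow from \eqref{uniform}. If $q_d\not\equiv0$, then $-\Delta\gamma_\beta=\lambda_\beta\,ds\neq0$, so $\gamma_\beta$ is not constant in $N_{R_0}$. By continuity in $\beta$, both $|\gamma_\beta|_{H^1(N_{R_0})}$ and $\|\Delta p_\beta\|_{L^2(N_{R_0})}$ have positive lower bounds on $[0,1]$.

On a square $T$, each $v\in V_h$ satisfies $\Delta v=0$ and $D^3v=0$. The interpolation inequality for $\bp-v$ gives
\[
h^2\|\Delta\bp\|_{L^2(T)}\le C\bigl(\|\bp-v\|_{L^2(T)}+h^3|\bp|_{H^3(T)}\bigr).
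\]
Square and sum over the elements meeting $N_{R_0}$ to get the lower bound for the state.

Finally, the seminorms $g\mapsto h^{-1}\|g-Q_hg\|_{L^2(N_{R_0})}$ are uniformly bounded on $H^1(\Omega)$ and converge to $12^{-1/2}|g|_{H^1(N_{R_0})}$ for smooth $g$. They therefore converge uniformly on the compact set $\{\gamma_\beta:0\le\beta\le1\}$. This gives the lower bound for the control.
\end{proof}

\begin{thm}\label{thm:state}
Under Assumptions~\ref{ass:nd} and~\ref{ass:mesh}, for all $0<\beta\le1$ and $h\le h_0$,
\[
c\min\{1,\,h^2+h^4/\beta\}\le\|\bp-\bp_h\|\le C\min\{1,\,h^2+h^4/\beta\}.
\]
The upper bound does not require Assumption~\ref{ass:nd}.
\end{thm}

\begin{proof}
\textbf{Upper bound.} The controls are bounded, so the error is at most $C$. Put $\cE^2=h^2+h^4/\beta$. We have
\[
\bp_h-\bp=(S_h-S)\bg_h+G(Q_h\bg-\bg)+Ge_h,
\]
and the first two terms are $O(h^2)$ by \eqref{std} and \eqref{proj}. Given $g$ with $\|g\|=1$, define
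\[
\zeta=(\beta+\Lambda)^{-1}BGg,\qquad \xi=Gg-B^*\zeta .
\]
Then $B\xi=\beta\zeta$. By Lemma~\ref{lem:pot} and \eqref{resolvent}, $\|\zeta\|_\sC+\|\xi\|_{H^1(\Omega)}+\|\xi\|_{L^\infty(\Omega)}\le C$. Write $(Ge_h,g)=(e_h,Q_h\xi)+\la\zeta,Be_h\ra$ and use \eqref{erreq} with $\eta=Q_h\xi$:
\[
(Ge_h,g)=\la\zeta,(B-B_h)e_h-\rho\ra-\beta^{-1}\la d_h,B_hQ_h\xi-B\xi\ra-(\mu_h,\xi)+\la\lambda_\beta,(B_h-B)Q_h\xi\ra .
\]
By \eqref{BBh}, \eqref{proj}, \eqref{curveerr}, and \eqref{energy}, the four terms are bounded by constant multiples of $h^{3/2}\cE+h^2$, $h^2\beta^{-1/2}\cE$, $\cE^2$, and $h^2$. Hence $\|Ge_h\|\le C\cE^2$.

\smallskip
\noindent\textbf{Lower bound.} For $\beta\ge h^2$ the claim follows from \eqref{best}. Let $\beta\le h^2$ and $u=S\bg_h$. By \eqref{std} and \eqref{uniform},
\begin{equation}\label{up0}
\|u-p_0\|\le\|\bp-\bp_h\|+Ch^2 .
\end{equation}
The functions $u-p_0$ are uniformly bounded in $C^{1,1/2}(N_{R_0})$. By interpolation and \eqref{flux}, there is $\epsilon_0>0$ such that $\|\bp-\bp_h\|\le\epsilon_0$ implies $|\partial_2u(x^0)|\ge\frac12|\partial_2p_0(x^0)|$. If the error exceeds $\epsilon_0$, we are done. Otherwise Lemma~\ref{lem:res} gives $\|r_h\|_\sC\ge c_1h^2$.

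Apply Lemma~\ref{lem:comp} with $n=3$ to $\gamma^*$ from \eqref{gstar}, and insert the resulting control into \eqref{vi}. Its tracking residual is at most $Ch^3\le\frac12\|r_h\|_\sC$, so
\[
\frac{\|r_h\|_\sC^2}{2\beta}\le(\bg_h,\gamma^*-\bg_h)+Ch^2 .
\]
Let $z=\bg_h-\gamma_0$. Since $(\gamma_0,\gamma^*-\gamma_0)=\la\lambda_0,B(\gamma^*-\gamma_0)\ra=0$,
\[
(\bg_h,\gamma^*-\bg_h)=(z,\gamma^*)-2(z,\gamma_0)-\|z\|^2\le(u-p_0,-\Delta\gamma^*)-2\la\lambda_0,u-p_d\ra .
\]
On $\sC$ we have $u-\bp_h=B(Q_h\bg-\bg)-\rho+(B-B_h)e_h$. Thus $\|u-\bp_h\|_\sC\le C(h^2+h^{3/2}\cE)\le C(h^2+h^5/\beta)$, and
\[
2|\la\lambda_0,u-p_d\ra|\le\frac{\|r_h\|^2_\sC}{4\beta}+C\bigl(\beta+h^2+h^5/\beta\bigr).
\]
Combining these estimates with \eqref{up0} and $\beta\le h^2$, we find
\[
\frac{c_1^2h^4}{4\beta}\le C\Bigl(\|\bp-\bp_h\|+h^2+\frac{h^5}\beta\Bigr).
\]
The last term is absorbed for small $h$, and $h^2\le C\|\bp-\bp_h\|$ by \eqref{best}.
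\end{proof}

\subsection{Error Estimates for the Control}

The optimal control reacts to the frequencies of $\rho$ up to about $\beta^{-1/3}$. Along most of $\sC$ the interpolation error oscillates with frequency $1/h$, but it has slow components where $\sC$ is nearly tangent to the grid. We first isolate the oscillating part. Let $s$ denote arc length, and let
\[
P(t)=\sum_{m\ge1}\frac{\cos2\pi mt}{2\pi^2m^2},\qquad\text{so that}\qquad \tfrac12t(1-t)=\tfrac1{12}-P(t)\quad\text{on }[0,1].
\]

\begin{lem}\label{lem:osc}
Let Assumption~\ref{ass:mesh} hold and let $\beta\le h^2$. Then $\rho=\rho_1+\vartheta|_\sC+\rho_2$, where $\vartheta$ is supported in $N_{R_0}$ and
\[
\rho_1(x)=-h^2\sum_{j=1}^2\partial_{jj}p_0(x)\,P(x_j/h),\qquad\|\vartheta\|_{H^1(\Omega)}\le Ch^2,\qquad\|\rho_2\|_\sC\le Ch^{5/2}.
\]
Moreover,
\begin{equation}\label{vdc}
\Bigl|\int_\sC\rho_1e^{-i\omega s}\,ds\Bigr|\le Ch^{5/2}\qquad\text{for }|\omega|\le1/h .
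\end{equation}
\end{lem}

\begin{proof}
By \eqref{curveerr} and \eqref{uniform}, replacing $(\bp,\bg)$ by $(p_0,\gamma_0)$ changes $\rho$ by $O(h^4)$ in $L^2(\sC)$. On $\sC$, $S_hQ_h\gamma_0-p_0=(\Pi_hp_0-p_0)+v_h$, where
\[
v_h=\Pi_h\bigl(\chi_{R_0}(S_h\gamma_0-\Pi_hp_0)\bigr)+G_h(Q_h\gamma_0-\gamma_0).
\]
By \eqref{super} and \eqref{proj}, $\|v_h\|_h\le Ch^2$. Lemma~\ref{lem:pot}(d) and Taylor expansion give
\[
\Pi_hp_0-p_0=\tfrac{h^2}{12}\Delta p_0+\rho_1+O(h^3)\qquad\text{on }\sC .
\]
Take $\vartheta=\chi_{R_0}(E_hv_h+\frac{h^2}{12}\Delta p_0)$ and use \eqref{avg}.

To prove \eqref{vdc}, expand $P$. The resulting integrals have Lipschitz amplitudes and phases $\Phi=\pm2\pi mx_j(s)/h-\omega s$. On the two arcs where $|x_j'|\ge1/2$, we have $|\Phi'|\ge m/h$ and $|\Phi''|\le Cm/h$, so integration by parts gives $O(h)$. On the other two arcs, $|\Phi''|\ge cm/h$ because the curvature does not vanish. Van der Corput's lemma \cite[Chapter~VIII]{St} states that $|\int ae^{i\Phi}|\le C(\min|\Phi''|)^{-1/2}(\|a\|_{L^\infty}+\|a'\|_{L^1})$, which is $O(h^{1/2})$ here. Sum over $m$ with the weights $m^{-2}$.
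\end{proof}

\begin{lem}\label{lem:cup}
Under Assumption~\ref{ass:mesh}, $\|e_h\|\le Ch^{5/2}\beta^{-2/3}$ for $h^3\le\beta\le h^2$.
\end{lem}

\begin{proof}
Let $\tilde\vartheta$ be a mollification of $\vartheta$ at scale $h^{1/2}$, and let $\xi=-\Delta\tilde\vartheta$. Then $G\xi=\tilde\vartheta$, $\|\xi\|\le Ch^{3/2}$, and $\|\xi\|_{H^1(\Omega)}\le Ch$. The multiplicative trace inequality gives $\|\vartheta-\tilde\vartheta\|_\sC\le Ch^{9/4}$. Set $\eta=e_h+Q_h\xi$. By Lemma~\ref{lem:osc} and \eqref{curveerr},
\[
d_h=B_h\eta+\rho_1+\rho_3,\qquad\|\rho_3\|_\sC\le Ch^{9/4}.
\]
Since $|Q_h\xi|\le Ch^{1/2}\le1$, we have $(\mu_h,\eta)\ge0$. Put $Z^2=\|\eta\|^2+\beta^{-1}\|B_h\eta\|^2_\sC$ and $\psi=B\eta$. Then \eqref{erreq} and \eqref{BBh} give
\begin{equation}\label{Z}
Z^2\le C\bigl(h^{3/2}+h^{9/4}\beta^{-1/2}+h^{7/2}\beta^{-1}\bigr)Z+\beta^{-1}|\la\rho_1,\psi\ra| .
\end{equation}
We have $\|\psi\|_{H^{3/2}(\sC)}\le CZ$ and, since $\beta\ge h^3$, also $\|\psi\|_\sC\le C\beta^{1/2}Z$. Split the Fourier series of $\psi$ at frequency $\beta^{-1/3}$. By the Cauchy--Schwarz inequality,
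\[
\sum_\omega|\hat\psi(\omega)|\le C\bigl(\beta^{-1/6}\|\psi\|_\sC+\beta^{1/3}\|\psi\|_{H^{3/2}(\sC)}\bigr)\le C\beta^{1/3}Z .
\]
Use \eqref{vdc} for $|\omega|\le1/h$ and $\|\rho_1\|_\sC\le Ch^2$ for the other frequencies. This yields $|\la\rho_1,\psi\ra|\le C(h^{5/2}\beta^{1/3}+h^{7/2})Z$. For $h^3\le\beta\le h^2$, each term in the parentheses in \eqref{Z} is at most $h^{5/2}\beta^{-2/3}$. Thus $Z\le Ch^{5/2}\beta^{-2/3}$, and $\|e_h\|\le Z+Ch^{3/2}$.
\end{proof}

\begin{lem}\label{lem:clow}
Under Assumptions~\ref{ass:nd} and~\ref{ass:mesh}, $\|e_h\|\ge c\min\{h^{5/2}\beta^{-2/3},h^{1/2}\}$ for $0<\beta\le h^2$.
\end{lem}

\begin{proof}
Let $\epsilon>0$ be small. In this proof $c$ and $C$ do not depend on $\epsilon$, but $h_0$ may. Set
\[
k=\epsilon\min\{\beta^{-1/3},h^{-1}\},\qquad \ell=hk\le\epsilon .
\]
Then $\beta k^3\le1$ and $k\ell\ge\epsilon^2h^{-1/3}\to\infty$. Fix $0\le\theta\in C_c^\infty(1,2)$ with $\int\theta=1$, and define
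\[
\psi(X(t))=\theta(t/\ell)\cos\bigl(2\pi\phi(t)/h\bigr),
\]
with $\psi=0$ on the rest of $\sC$. On its support, $|\phi'|/h\asymp k$ and $|\phi''|/h\le Ck/\ell\le Ck^2$. Hence $|\partial_s^j\psi|\le Ck^j$ for $j\le2$.

\smallskip
\noindent\textbf{Negative norms of $\psi$.} After the substitution $t=\ell\tau$, the coefficient $\hat\psi(\omega)$ is $\ell$ times a sum of two integrals with phases $k\ell\,\Psi_\pm(\tau)$, where
\[
\Psi_\pm'(\tau)=\pm2\pi\phi'(\ell\tau)/\ell-(\omega/k)\,s'(\ell\tau).
\]
If $|\omega|\le ck$ with $c$ small, then $|\Psi_\pm'|$ is bounded below on $[1,2]$, and all derivatives of $\Psi_\pm$ and of the amplitude are bounded. Seven integrations by parts give $|\hat\psi(\omega)|\le C\ell(k\ell)^{-7}\le C\ell k^{-2}$ for small $h$. For the other frequencies we use $\|\psi\|_\sC\le C\ell^{1/2}$. Therefore
\begin{equation}\label{neg}
\|\psi\|_{H^{-r}(\sC)}\le Ck^{-r}\ell^{1/2},\qquad r\in\{0,\tfrac12,\tfrac32\}.
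\end{equation}

\smallskip
\noindent\textbf{Resonance.} Expand $P$ in $\la\rho_1,\psi\ra$ and write the products of cosines as sums. The only nonoscillatory term comes from $j=2$, $m=1$. It equals
\[
-\frac{h^2}{4\pi^2}\int\partial_{22}p_0(X(t))\,\theta(t/\ell)\,s'(t)\,dt ,
\]
and by Assumption~\ref{ass:nd} its modulus is at least $ch^2\ell$ for small $\epsilon$. The other phases are $2\pi n\phi/h$ with $n\ge1$ and $2\pi(m(x_1^0+t)\pm\phi)/h$. One integration by parts shows that their total contribution is $O(h^2/k)$. By \eqref{neg},
\[
|\la\vartheta,\psi\ra|+|\la\rho_2,\psi\ra|\le Ch^2\ell\bigl((k\ell)^{-1/2}+k^{-1/2}\bigr).
\]
Since $k\ell\to\infty$, we conclude that
\begin{equation}\label{reson}
|\la\rho,\psi\ra|\ge ch^2\ell .
\end{equation}

\smallskip
\noindent\textbf{A control that generates $\psi$.} Extend $\psi$ constantly along normals, and let $\xi=-\Delta(\chi_{1/k}\psi)$. Then $B\xi=\psi$, $|\xi|\le Ck^2$, and $\|\xi\|\le Ck^{3/2}\ell^{1/2}$. If $\epsilon\le1/C_*$, the elements meeting the support of $\xi$ lie in $N_{1/k}$. For $\lambda\in L^2(\sC)$, Lemma~\ref{lem:pot}(b) gives
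\[
|\la B(\xi-Q_h\xi),\lambda\ra|=|(\xi,B^*\lambda-Q_hB^*\lambda)|\le Chk^{-1/2}\|\xi\|\,\|\lambda\|_\sC .
\]
With \eqref{BBh}, this yields $\|B_hQ_h\xi-\psi\|_\sC\le C\ell^{3/2}$. By \eqref{energy}, $\|d_h\|_\sC\le Ch^2$ and $\beta\|\mu_h\|_{L^1(\Omega)}\le Ch^4$. Taking $\eta=Q_h\xi$ in \eqref{erreq}, we obtain
\[
|\la d_h,\psi\ra|\le C\beta k^{3/2}\ell^{1/2}\bigl(\|e_h\|+h^{3/2}\bigr)+Ch^4k^2+Ch^2\ell^{3/2}.
\]
Also, $|\la B_he_h,\psi\ra|\le Ck^{-3/2}\ell^{1/2}\|e_h\|$ by Lemma~\ref{lem:pot}(a), \eqref{BBh}, and \eqref{neg}. Insert $\rho=d_h-B_he_h$ into \eqref{reson}, and use $\beta k^3\le1$ and $h^4k^2=h^2\ell^2$:
\[
ch^2\ell\le Ck^{-3/2}\ell^{1/2}\bigl(\|e_h\|+h^{3/2}\bigr)+C\epsilon^{1/2}h^2\ell .
\]
Fix $\epsilon$ so that the last term is absorbed. Then $\|e_h\|+h^{3/2}\ge ch^{5/2}k^2$. The right-hand side equals $ch^{3/2}k\ell$, so the term $h^{3/2}$ is absorbed for small $h$.
\end{proof}

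\begin{thm}\label{thm:control}
Under Assumptions~\ref{ass:nd} and~\ref{ass:mesh}, for $h\le h_0$,
\[
\|\bg-\bg_h\|\asymp h+h^{5/2}\beta^{-2/3}\qquad\text{if }h^3\le\beta\le1,
\]
and
\[
c\bigl(h^{1/2}+\min\{1,h^4/\beta\}\bigr)\le\|\bg-\bg_h\|\le C\min\{1,h^2\beta^{-1/2}\}\qquad\text{if }0<\beta\le h^3 .
\]
The upper bounds do not require Assumption~\ref{ass:nd}.
\end{thm}

\begin{proof}
We have $\|\bg-\bg_h\|^2=\|\bg-Q_h\bg\|^2+\|e_h\|^2$, and the first term is given by \eqref{best}. For $\beta\ge h^2$, \eqref{energy} gives $\|e_h\|\le Ch$, and $h^{5/2}\beta^{-2/3}\le h$. For $h^3\le\beta\le h^2$, apply Lemmas~\ref{lem:cup} and~\ref{lem:clow}.

For $\beta\le h^3$, the upper bound follows from \eqref{energy} and the control bounds. The lower bound follows from Lemma~\ref{lem:clow}, Theorem~\ref{thm:state}, and $\|\bp-\bp_h\|\le C(\|\bg-\bg_h\|+h^2)$.
\end{proof}

We can now give the best constants for the optimal orders in $h$, and a simple way to avoid locking.

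\begin{cor}\label{cor}
Let Assumption~\ref{ass:mesh} hold.
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass:nd} holds and the family contains all small dyadic mesh sizes, then as $\beta\to0$,
\[
\sup_{h\le h_0}h^{-1}\|\bg-\bg_h\|\asymp\beta^{-1/4},\qquad\sup_{h\le h_0}h^{-2}\|\bp-\bp_h\|\asymp\beta^{-1/2}.
\]
\item[(b)] If the discrete problem is solved with $\max\{\beta,h^2\}$ in place of $\beta$, then its control and state approximate $\gamma_\beta$ and $p_\beta$ in $L^2(\Omega)$ with errors $O(h)$ and $O(h^2)$, uniformly for $0\le\beta\le1$.
\end{enumerate}
\end{cor}

\begin{proof}
The control error is at most $C\min\{1,h+h^2\beta^{-1/2}\}$ by \eqref{energy}. This bound, Theorem~\ref{thm:state}, and $\min\{1,t^2\}\le t$ give the upper bounds in (a). For the lower bounds take $h\asymp\beta^{1/4}$ in the two theorems. Part (b) follows from their upper bounds and \eqref{uniform}.
\end{proof}

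\subsection{Locking on General Meshes}

We now drop Assumption~\ref{ass:mesh}. On any quadrilateral, the level sets of a function in $V_h$ lie on lines, parabolas, or hyperbolas, and never on ellipses. The following lemma makes this quantitative.

\begin{lem}\label{lem:conic}
Let $\sC$ be an ellipse and let $\delta>0$. If $y_1,\dots,y_5\in\sC\cap T$ have mutual distances at least $\delta h$, then the restriction to $T$ of any $v\in V_h$ satisfies
\[
|\nabla v(y_1)|\le C_\delta h^{-4}\max_i|v(y_i)| .
\]
\end{lem}

\begin{proof}
After a fixed affine change of variables, $\sC$ is the unit circle. Subtracting $v(y_1)$ at most doubles $m=\max_i|v(y_i)|$, so we may assume $v(y_1)=0$. In reference coordinates $\xi$ centered at the preimage of $y_1$, the element map is
\[
x=y_1+A(\xi+b\,\xi_1\xi_2),\qquad|b|\le C .
\]
Let $Y(x)=A^{-1}(x-y_1)$, so that $Y_j=\xi_j+b_j\xi_1\xi_2$. Then $v=L-D\xi_1\xi_2$, where $D\in\R$ and $L$ is affine in $x$ with $L(y_1)=0$ and $\nabla L=\nabla v(y_1)$. Consider the quadratic polynomial
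\[
q(x)=(DY_1-b_1L)(DY_2-b_2L)-DL,\qquad\nabla q(y_1)=-D\nabla L .
\]
On $T$ we have $DY_j-b_jL=D\xi_j-b_jv$, and hence
\[
q=-Dv\,(1+b_1\xi_2+b_2\xi_1)+b_1b_2v^2 .
\]
So $|q(y_i)|\le Cm(|D|+m)$. On $\sC$, $q$ is a trigonometric polynomial of degree two, and Lagrange interpolation at the five points gives $\|q\|_{L^\infty(\sC)}\le C_\delta h^{-4}m(|D|+m)$.

The quadratic part of $q$ is a product of two real linear forms. Its Hessian therefore has nonpositive determinant and is bounded by a multiple of its trace-free part. That part is determined by the second Fourier mode of $q|_\sC$, and $\nabla q(0)$ by the first. Thus $|\nabla q(y_1)|\le C\|q\|_{L^\infty(\sC)}$, which gives
\[
|D|\,|\nabla L|\le C_\delta h^{-4}m(|D|+m).
\]
This proves the claim if $|D|>m$. Otherwise $|L(y_i)|\le Cm$, and Lagrange interpolation applied to $L$ proves it.
\end{proof}

\begin{thm}\label{thm:limit}
Let $\sC$ be an ellipse, let $\{\cT_h\}$ be any quasi-uniform family of quadrilateral meshes, and let $\beta=\beta(h)=o(h^8)$ as $h\to0$.
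\begin{enumerate}
\item[(a)] Every weak $L^2$ accumulation point of $\bg_h$ belongs to $\mathcal A$.
\item[(b)] If $\beta\ge h^n$ for some fixed $n$, then $\bg_h\to\gamma^\flat$ and $\bp_h\to p^\flat$ in $L^2(\Omega)$.
\item[(c)] If $f=0$ and $p_d\ne0$, or if Assumption~\ref{ass:nd} holds, then $\gamma_0\notin\mathcal A$ and $\liminf_{h\to0}\|\bp-\bp_h\|>0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Compare the cost of $\bg_h$ with that of the control given by Lemma~\ref{lem:comp} for $\gamma^*$ and $n=5$. This yields $\|r_h\|_\sC^2\le C(h^{10}+\beta)=o(h^8)$. Let $u=S\bg_h$. By \eqref{BBh}, $\|u-p_d\|_\sC\to0$.

Fix $\delta>0$ and consider an element for which $\sC\cap T$ has length at least $\delta h$. On at least half of this set, $|r_h|^2\le2(\delta h)^{-1}\|r_h\|^2_{L^2(\sC\cap T)}$. That half contains five points with mutual distances at least $c\delta h$. Lemma~\ref{lem:conic} gives a point $y_T\in T$ with
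\[
h|\nabla\bp_h(y_T)|^2\le C_\delta h^{-8}\|r_h\|^2_{L^2(\sC\cap T)} .
\]
Let $m_T$ be the mean of $\nabla u$ over $T$. Apply an inverse inequality to $\bp_h-m_T\cdot x$, and \eqref{trace} to $\nabla u-m_T$. With the Poincar\'e inequality we get
\[
\|\nabla u\|^2_{L^2(\sC\cap T)}\le C\bigl(h|\nabla\bp_h(y_T)|^2+h^{-1}|u-\bp_h|^2_{H^1(T)}+h|u|^2_{H^2(T)}\bigr).
\]
At most $C/h$ elements meet $\sC$, so the remaining ones cover a part of $\sC$ of length at most $C\delta$. There we use $|\nabla u|\le C$. Summation and \eqref{std} give
\[
\|\nabla u\|_\sC^2\le C_\delta h^{-8}\|r_h\|_\sC^2+Ch+C\delta .
\]
Letting $h\to0$ and then $\delta\to0$ shows that $\|\nabla u\|_\sC\to0$. The traces of $S\gamma$ and $\nabla S\gamma$ depend weakly continuously on $\gamma$, so (a) follows.

(b) We may take $n\in\mathbb N$. Compare the cost of $\bg_h$ with that of the control given by Lemma~\ref{lem:comp} for $\gamma^R$ and this $n$. Since $h^{2n}/\beta\to0$, we obtain $\limsup\|\bg_h\|\le\|\gamma^R\|$. By Lemma~\ref{lem:flat}, $\limsup\|\bg_h\|\le\|\gamma^\flat\|$. By (a) and the minimality of $\gamma^\flat$, the controls converge weakly to $\gamma^\flat$ and their norms converge. Hence they converge strongly, and so do the states.

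(c) Under Assumption~\ref{ass:nd}, \eqref{flux} shows that $\gamma_0\notin\mathcal A$. Let $f=0$ and $p_d\neq0$, and suppose that $\gamma_0\in\mathcal A$. Let $\Omega'$ be the region enclosed by $\sC$. Then $p_0-p_d\in H^2_0(\Omega')$ and $\gamma_0$ is harmonic in $\Omega'$, so
\[
\int_{\Omega'}\gamma_0^2\,dx=-\int_{\Omega'}\gamma_0\,\Delta(p_0-p_d)\,dx=0 .
\]
Thus $\gamma_0\in H^1_0(\Omega)$ vanishes on $\sC$. It is harmonic outside $\sC$, so $\gamma_0=0$ and $p_0=0$. This contradicts $p_d\ne0$.

Finally, $\bp\to p_0$ by \eqref{uniform}, whereas by (a) every accumulation point of $\bp_h$ lies in $S(\mathcal A)$. Since $S$ is injective, $p_0\notin S(\mathcal A)$.
\end{proof}

\section{Examples}\label{sec:ex}

We verify Assumption~\ref{ass:nd} for two problems on the domain $\Omega=(-1,1)^2$ used in \cite{JL}. Uniform square meshes with $h=2^{-j}$ satisfy Assumption~\ref{ass:mesh}, so all results of Section~\ref{sec:conv} apply. In both examples $\sC$ is the circle of radius $a$ about the origin, and $x^0=(0,a)$.

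\subsection{Example 1. A prescribed source}

Let $a=1/2$. Choose $u_0\in C_c^\infty(\Omega)$ with $u_0=1-|x|^2$ for $|x|\le3/4$, and let $f=-\Delta u_0$. For $p_d=3/4$ we have $q_d=0$ and $p_0=u_0$, so $\partial_{11}p_0(x^0)=\partial_{22}p_0(x^0)=-2$. Both derivatives are affine functions of $p_d$. Hence Assumption~\ref{ass:nd} holds for all but at most three values of $p_d$.

\subsection{Example 2. No source}

Let $f=0$ and $p_d\ne0$. We claim that Assumption~\ref{ass:nd} holds for every sufficiently small fixed radius $a$. Put $m(\theta)=a\lambda_0(ae^{i\theta})$ and $m_0=\int_0^{2\pi}m\,d\theta$. The problem is invariant under rotation by $\pi/2$, so $m$ has only Fourier modes $n\in4\mathbb Z$.

We split $p_0$ according to \eqref{kernel}. On $\sC$, the kernel $\Gamma$ multiplies the $n$th mode of $m$ by $a^2/(4|n|(n^2-1))$ for $|n|\ge2$. The contribution of $H$ is invariant under the same rotation, so its second-order Taylor polynomial at the origin is radial. As a function of $\theta$ on $\sC$, it is therefore constant up to $O(a^3\|m\|_{L^2})$ in $H^3(0,2\pi)$. Since $p_0$ is constant on $\sC$, it follows that $\|m-m_0/2\pi\|_{L^2}\le Ca\|m\|_{L^2}$. Thus $0<\|m\|_{L^2}\le C|m_0|$ for small $a$.

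Finally, $D^2\Gamma(x)=\frac1{4\pi}\log|x|\,I+O(1)$, and so
\[
D^2p_0(x^0)=\frac{m_0\log a}{4\pi}\,I+O(|m_0|).
\]
Both diagonal entries are nonzero for small $a$.

\section{Conclusions}\label{sec:concl}

For the curve tracking problems considered here, on meshes that are Cartesian near the curve, the estimates of \cite{JL} improve to first order for the control and second order for the state. Under Assumption~\ref{ass:nd} these orders are exact, and their best constants grow like $\beta^{-1/4}$ and $\beta^{-1/2}$. If $\beta$ decreases with $h$, the state loses its order below $\beta\asymp h^2$, the control loses its order below $\beta\asymp h^{9/4}$, and convergence fails at $\beta\asymp h^4$. Keeping the discrete regularization parameter at or above $h^2$ restores both orders uniformly. For an ellipse, locking occurs on every quasi-uniform quadrilateral family, and it turns the observation curve into an impermeable barrier.

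Theorem~\ref{thm:control} does not determine the exact order of the control error for $h^4\ll\beta\ll h^3$. We also do not claim that the exponent $8$ in Theorem~\ref{thm:limit} is optimal. Variable permeability, nonconstant targets, and bounds that are active at the continuous solution are not covered by this analysis.

\end{document}
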